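\documentclass[leqno,12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\eps}{\varepsilon}
\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Var}{\mathop{\rm Var}\nolimits}
\newcommand{\sgn}{\mathop{\rm sgn}\nolimits}

\begin{document}

\title{L\'evy's modulus as the boundary for root-$n$ tests of the conditional variance under a predictable trend}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study tests of a linear hypothesis about the conditional variance of equally spaced observations. The conditional mean may react to the past in any way, provided that its paths have modulus of continuity $\omega$. The errors are independent, with bounded eighth moments and a continuous kurtosis function larger than one, and $L=\lim_{h\to0}\omega(h)/\sqrt{2h\log(1/h)}$ is assumed to exist. The pseudo residuals used by Dette and Hetzler (2008) tolerate such trends for H\"older exponents $\gamma>1/2$. At $\gamma=1/2$ we construct a null model and an $n^{-1/2}$-alternative with identical first and second moments. Nevertheless, a non-quadratic statistic gives an asymptotically distribution free root-$n$ test whenever $L=0$. This condition is sharp: if $L>0$, no test detects small $n^{-1/2}$-alternatives with normal errors. For normal errors and every $L$ we determine the optimal local power exactly.
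\end{abstract}

\section{Introduction}

Suppose that observations
\[
Y_i=\mu_i+\sigma(t_i)\eps_i,\qquad t_i=i/n,\quad i=1,\dots,n, \tag{1.1}
\]
are taken one after another, where the errors are independent with mean 0 and variance 1. For a given vector $g=(\sigma_1^2,\dots,\sigma_d^2)^T$ of functions we want to test
\[
H_0:\ \sigma^2=g^T\theta\quad\text{for some }\theta\in\mathbb R^d. \tag{1.2}
\]
In nonparametric regression the trend is $\mu_i=m(t_i)$ with a nonrandom function $m$, and many tests are available [see Dette and Munk (1998), Dette, Neumeyer and Van Keilegom (2007), Dette and Hetzler (2009) or Feng and Song (2026)]. Dette and Hetzler (2008) applied the martingale transform of Khmaladze (1981) to a process of squared pseudo residuals. Their test is asymptotically distribution free and detects alternatives at distance $n^{-1/2}$. It is designed to need as little smoothness as possible, namely H\"older continuity of some order $\gamma>1/2$.

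For nonrandom $m$ the room for improvement is known. The effect of the trend is of order $n^{-2\gamma}$, so the critical exponent is $1/4$ [see Wang, Brown, Cai and Levine (2008) for estimation, Kotekal and Kundu (2025) for testing, and Aronow and Lopatto (2026) for random designs]. However, the condition $\gamma>1/2$ gives a protection which these results do not address. It makes the trend negligible path by path, so the trend may depend on the errors. This matters for a time series whose level responds to earlier shocks, or for a process that is adjusted after each measurement. There $\mu_i$ and $\sigma^2(t_i)$ are the conditional mean and variance given the past. Correlation between trend and noise has been studied when the trend is a random walk or a semimartingale, and it is known to cause problems of identification [see Watson (1986), Hansen and Lunde (2006), Kalnina and Linton (2008) or Chen and Mykland (2017)].

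In this paper we determine how far the smoothness condition can be weakened if the test is to remain valid for all predictable trends with modulus of continuity $\omega$. One might expect the boundary to be $\omega(h)=\sqrt h$, and for statistics that are quadratic in the data this is correct. For general tests it is not. The boundary is L\'evy's modulus of Brownian motion,
\[
\ell(h)=\sqrt{2h\log(1/h)},
\]
and for normal errors the optimal power on this boundary can be computed. For example, suppose that $\omega\sim L\ell$ and that homoscedasticity is tested against $\sigma^2+n^{-1/2}\Delta(t)$. Then some test has asymptotic power above its level, uniformly over the trends, if and only if
\[
\max\Delta-\min\Delta>4L\sigma .
\]
To our knowledge neither this boundary nor a test that passes $\sqrt h$ has appeared in the literature.

Several ingredients are borrowed. The lower bound uses the feedback scheme of Schalkwijk and Kailath (1966), which adds a predictable signal to Gaussian noise and leaves the output white [see also Kim (2010)]. In time series language it reflects a moving average root. The test uses products of the form $\prod(1+\lambda X_j)$, familiar from testing by betting [see Waudby-Smith and Ramdas (2024)], but here their purpose is to reduce a bias. Accepting a polynomial increase in variance for a logarithmic decrease in bias is an idea from the estimation of nonsmooth functionals [see Lepski, Nemirovski and Spokoiny (1999)].

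Section 2 describes the model and the failure of quadratic statistics at $\gamma=1/2$. In Section 3 we introduce the new process and its martingale transform. Section 4 contains the lower bound and the exact power. An example is given in Section 5, and the main expansion is proved in an appendix.

\section{Predictable trends and the limits of pseudo residuals}

All variables may depend on $n$. We write $\sigma_n^2$ for the variance function when this dependence matters. The components of $g$ are continuous and linearly independent, and $\Theta=\{\theta:\min_t g^T(t)\theta>0\}$. The following assumptions hold throughout.

\begin{description}
\item[(E)] The errors are rowwise independent with mean 0, variance 1 and uniformly bounded eighth moments. Moreover $E\eps_i^4=m_4(t_i)$ for a continuous function $m_4>1$.
\item[(M)] The function $\omega:(0,1]\to(0,\infty)$ is nondecreasing, and $L=\lim_{h\to0}\omega(h)/\ell(h)$ exists in $[0,\infty]$.
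\end{description}

Let $\F_i$ be generated by $\eps_1,\dots,\eps_i$ and an auxiliary random element $\xi$ which is independent of the errors. The class $\M_n(\omega)$ consists of all trends such that $\mu_i$ is $\F_{i-1}$-measurable and, almost surely,
\[
|\mu_j-\mu_i|\le\omega(t_j-t_i),\qquad 1\le i<j\le n. \tag{2.1}
\]
Conditioning on $\xi$ shows that the supremum and infimum of a rejection probability over $\M_n(\omega)$ do not change if $\xi$ is omitted. Without $\xi$, the quantities $\mu_i$ and $\sigma_n^2(t_i)$ are the conditional mean and variance of $Y_i$ given $Y_1,\dots,Y_{i-1}$. For $\omega(h)=Ch^\gamma$ we have $L=0$ if $\gamma\ge1/2$ and $L=\infty$ if $\gamma<1/2$.

A sequence of tests $\varphi_n$ has \emph{asymptotic level} $\alpha\in(0,1)$ if $\limsup E\varphi_n\le\alpha$ whenever (E) holds, $\mu\in\M_n(\omega)$ and $\sigma_n^2=g^T\theta_n$ with $\theta_n$ converging in $\Theta$. The local alternatives are
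\[
\sigma_n^2=\sigma^2+n^{-1/2}\Delta,\qquad \sigma^2=g^T\theta,\quad\theta\in\Theta,\quad\Delta\in C[0,1]. \tag{2.2}
\]

The process of Dette and Hetzler (2008) is built from the pseudo residuals $R_i=\sum_{j=0}^r d_jY_{i-j}$, where $\sum d_j=0$ and $\sum d_j^2=1$ [see Gasser, Sroka and Jennen-Steinmetz (1986) or Hall, Kay and Titterington (1990)]. Let $R_i^0$ be the same expression with $\mu=0$. By (2.1) we have $|R_i-R_i^0|\le C\omega(r/n)$, and therefore
\[
n^{-1/2}\sum_i|R_i^2-(R_i^0)^2|=o_p(1)\qquad\text{if }\omega(h)=o(\sqrt h).
\]
This fails at $\gamma=1/2$. The numbers $\kappa_l=\sum_jd_jd_{j+l}$, $l\ge1$, sum to $-1/2$, so we can choose $l$ with $\kappa_l\ne0$. Take normal errors and a continuous function $a$, and let $\mu_i=n^{-1/2}a(t_i)\sgn(\eps_{i-l})$ for $i>l$ and $\mu_i=0$ otherwise. This trend has modulus $2\|a\|_\infty\sqrt h$. The law of large numbers for finitely dependent variables gives
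\[
n^{-1/2}\sum_{t_i\le t}\{R_i^2-(R_i^0)^2\}\ \stackrel{P}{\longrightarrow}\ \sqrt{8/\pi}\,\kappa_l\int_0^ta(y)\sigma(y)\,dy .
\]
Under the null hypothesis the partial sums thus acquire the drift of a local alternative. The next result shows that no other quadratic form can repair this.

\bigskip
\noindent{\bf Theorem 2.1.} {\it Let the errors be normal, let $\Delta$ in (2.2) be Lipschitz continuous, and assume that $\omega(h)\ge20\|\Delta/\sigma\|_\infty\sqrt h$ for all $h$. For all large $n$ there are two trends in $\M_n(\omega)$ such that the data have the same mean vector and covariance matrix under the first trend with variance function $\sigma^2$ as under the second trend with variance function $\sigma^2+n^{-1/2}\Delta$.}

\medskip
\noindent{\bf Proof.} We may assume $\Delta\neq0$. Put $c_l=\sigma_n(t_l)-\sigma(t_l)$, so that $|c_l|\le\bar c:=n^{-1/2}\|\Delta/\sigma\|_\infty$. For $i\in\mathbb Z$ let $S(i)=\sum_{1\le l\le n,\ l<i}c_l\eps_l$. We first construct a predictable H\"older trend which has the same covariances with the errors as this random walk.

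For $j\ge0$ and $b\in\mathbb Z$ write $S_{j,b}=S(b2^j+1)$. Let $P_j$ be the piecewise linear function with nodes $b2^j$ and delayed values $P_j(b2^j)=S_{j,b-1}$. Then $P_0=S$ on the integers, and $P_J=0$ on $[0,n]$ if $2^J\ge n$. The function $P_j-P_{j+1}$ is piecewise linear with nodes $b2^j$, where it takes the values
\[
G_{j,b}=\begin{cases}S_{j,b-1}-S_{j,b-2},& b\text{ even},\\ (S_{j,b-1}-S_{j,b-3})/2,& b\text{ odd}.\end{cases}
\]
With $\Lambda(x)=(1-|x|)_+$ we obtain
\[
S(i)=\sum_{j<J}\sum_bG_{j,b}\,\Lambda(2^{-j}i-b),\qquad 1\le i\le n .
\]
Define $\nu_i$ by the same formula with each $G=G_{j,b}$ replaced by $\tilde G=(\pi\Var G/2)^{1/2}\sgn G$.

The variable $G_{j,b}$ involves only errors with index at most $(b-1)2^j$, and $\Lambda(2^{-j}i-b)=0$ unless $i>(b-1)2^j$. Hence $\nu$ is predictable. Joint normality gives $E\tilde G=0$ and $E[\tilde G\eps_l]=E[G\eps_l]$, so that
\[
E\nu_i=0,\qquad E[\nu_i\eps_l]=c_l1_{\{l<i\}}. \tag{2.3}
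\]
Since $|\tilde G_{j,b}|\le\sqrt{\pi/2}\,\bar c\,2^{j/2}$, we also have
\[
|\nu_{i+k}-\nu_i|\le\sqrt{2\pi}\,\bar c\sum_{j\ge0}2^{j/2}\min(1,k2^{-j})\le18\,\bar c\sqrt k. \tag{2.4}
\]

By (2.3) and the identity $c_l\{\sigma_n(t_l)+\sigma(t_l)\}=n^{-1/2}\Delta(t_l)$, the covariance matrix of $(\nu_i+\sigma_n(t_i)\eps_i)_i$ minus that of $(-\nu_i+\sigma(t_i)\eps_i)_i$ has the entries $n^{-1/2}\Delta(t_i\wedge t_l)$. It remains to remove this difference.

Write $\Delta=\Delta_0-\Delta_1$ with nonnegative, nondecreasing Lipschitz functions. On an interval $[0,C]$ containing their ranges, let $B$ be the L\'evy-Ciesielski series for Brownian motion with the normal coefficients replaced by independent random signs. These signs form the element $\xi$. The process $B$ is centered with covariance $s\wedge t$. By the summation used in (2.4), its paths are H\"older continuous of order $1/2$ with a nonrandom constant. The trends
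\[
-\nu_i+n^{-1/4}B(\Delta_0(t_i))\qquad\text{and}\qquad\nu_i+n^{-1/4}B(\Delta_1(t_i))
\]
therefore give equal first and second moments, and they satisfy (2.1) for large $n$. \hfill$\Box$

\bigskip
Every polynomial of degree two in the data has the same expectation under these two models. In particular, a uniformly integrable sequence of such statistics cannot have a centered limit under the first model and a limit with nonzero mean under the second. This applies to difference sequences of any order and to squared residuals from any linear smoother, summed with nonrandom weights.

\section{A non-quadratic process and its martingale transform}

The idea of the construction is as follows. A squared prediction residual overestimates the variance by $e^2$, where $e$ is the error in the predicted trend. We estimate $e^2$ by a product $\hat e\bar X$, where $\hat e$ estimates $e$ from the next $k$ observations and $\bar X$ is an average of later residuals. In between, the trend can move by about $\omega(k/n)$ in the direction of the sign of $\hat e$. The resulting bias is about $\omega(k/n)E|\hat e|$. Thus $\hat e$ should be nearly unbiased and have a small \emph{first absolute moment}, while its variance is allowed to be large. For the sample mean this moment is of order $k^{-1/2}$. We reduce it to order $(k\log n)^{-1/2}$.

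Fix $\vartheta\in(0,1)$ and put
\[
K=\lceil n^{1/2}\rceil,\quad K^*=\lceil n^{2/3}\rceil,\quad k=\Big\lceil\frac{n^{1/2}}{\log^4n}\Big\rceil,\quad k'=\Big\lceil\frac k{\log n}\Big\rceil,\quad A=n^{(1+\vartheta)/4}.
\]
Divide the indices after $K^*$ into consecutive blocks $B=\{b+1,\dots,b+N\}$ of length $N=k+k'$, and discard an incomplete last block. Let $I_n$ be the union of the blocks. For each block let $\hat m_B$ be the mean of $Y_{b-K+1},\dots,Y_b$. Let $\hat\sigma_B^2$ and $\hat\beta_B$ be the empirical mean and variance of the numbers $(Y_j-\hat m_B)^2$, $b-K^*<j\le b$, with a value 0 replaced by 1. They estimate $\sigma^2$ and
\[
\beta=(m_4-1)\sigma^4 .
\]
For $j\in B$ put $X_j=Y_j-\hat m_B$, and let $\bar X_B$ be the mean of the last $k'$ of these residuals. With $\psi(x)=\max\{-\frac12,\min(x,\frac12)\}$ we define
\[
\lambda_B=\frac1{\hat\sigma_B}\sqrt{\frac{\vartheta\log n}k},\qquad
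M_B^\pm=\prod_{j=b+1}^{b+k}\{1\pm\psi(\lambda_BX_j)\},\qquad
\hat e_B=\frac{(M_B^+\wedge A)-(M_B^-\wedge A)}{2k\lambda_B}.
\]
The squared pseudo residuals are now replaced by
\[
V_i=X_i^2-\hat e_B\bar X_B,\qquad i\in B. \tag{3.1}
\]
We write $\hat\sigma_i=\hat\sigma_B$ and $\hat\beta_i=\hat\beta_B$ for $i\in B$. Sums involving these quantities run over $I_n$. The construction does not depend on $\omega$. The following expansion is proved in the appendix.

\bigskip
\noindent{\bf Theorem 3.1.} {\it Assume that $L<\infty$, that $\mu\in\M_n(\omega)$ for every $n$, and that $\sigma_n$ converges uniformly to a continuous positive function $\sigma$. Then
\[
\max_{i\in I_n}\big\{|\hat\sigma_i-\sigma(t_i)|+|\hat\beta_i-\beta(t_i)|\big\}=o_p(1). \tag{3.2}
\]
Moreover, there are random variables $a_i$ satisfying
\[
|a_i|\le L\vartheta^{-1/2}\sigma(t_i)+o(1), \tag{3.3}
\]
with a nonrandom remainder that is uniform in $i$, such that
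\[
\sup_{t\in[0,1]}\Big|n^{-1/2}\sum_{t_i\le t}\phi_i\big\{V_i-\sigma_n^2(t_i)\eps_i^2-n^{-1/2}a_i\big\}\Big|=o_p(1). \tag{3.4}
\]
Here the $\phi_i$ are any weights such that $\max|\phi_i|=O_p(1)$ and $\phi_i$ is $\F_b$-measurable for $i\in B$.}

\bigskip
We next apply the martingale transform, written in terms of recursive residuals. Put
\[
H(t)=\int_t^1\beta^{-1}gg^T\,dy,\qquad H_n(t)=\frac1n\sum_{t_j\ge t}\hat\beta_j^{-1}g(t_j)g^T(t_j),
\]
and define
\[
\hat\theta_i=H_n^{-1}(t_i)\,\frac1n\sum_{j\ge i}\hat\beta_j^{-1}g(t_j)V_j,\qquad
W_n(t)=n^{-1/2}\sum_{t_i\le t}\hat\beta_i^{-1/2}\{V_i-g^T(t_i)\hat\theta_i\}.
\]

\medskip
\noindent{\bf Theorem 3.2.} {\it Assume that $L=0$ and that $H(t_0)$ is nonsingular, where $0<t_0<1$. Let $\sigma_n^2=g^T\theta_n+n^{-1/2}\Delta$ with $\theta_n\to\theta\in\Theta$ and $\Delta\in C[0,1]$. For every sequence of trends in $\M_n(\omega)$, the process $W_n$ converges weakly in $D[0,t_0]$ to
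\[
W(t)+\int_0^t\beta^{-1/2}(\Delta-g^Tx_\Delta)\,dy,\qquad x_\Delta(y)=H^{-1}(y)\int_y^1\beta^{-1}g\Delta\,dz,
\]
where $W$ is a standard Brownian motion. The drift vanishes under the null hypothesis. It does not vanish identically unless $\Delta$ coincides on $[0,t_0]$ with a linear combination of the components of $g$.}

\medskip
\noindent{\bf Proof.} Put $V_i^0=V_i-g^T(t_i)\theta_n$ and
\[
C_n(t)=n^{-1/2}\sum_{t_i\le t}\hat\beta_i^{-1/2}V_i^0,\qquad U_n(t)=n^{-1/2}\sum_{t_i\ge t}\hat\beta_i^{-1}g(t_i)V_i^0 .
\]
Then
\[
W_n(t)=C_n(t)-\frac1n\sum_{t_i\le t}\hat\beta_i^{-1/2}g^T(t_i)H_n^{-1}(t_i)U_n(t_i).
\]
By Theorem 3.1 we may replace $V_i^0$ in $C_n$ and $U_n$ by $\sigma_n^2(t_i)(\eps_i^2-1)+n^{-1/2}\Delta(t_i)$, with an error that is uniformly $o_p(1)$. Since $\hat\beta_i$ is predictable, (3.2) and Doob's inequality then allow us to replace it by $\beta(t_i)$. The functional central limit theorem for independent variables gives joint convergence to
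\[
C(t)=W_0(t)+\int_0^t\beta^{-1/2}\Delta\,dy,\qquad U(t)=\int_t^1\beta^{-1/2}g\,dC,
\]
where $W_0$ is a Brownian motion. Moreover $H_n^{-1}\to H^{-1}$ in probability, uniformly on $[0,t_0]$. Hence $W_n$ converges to
\[
(TC)(t)=C(t)-\int_0^t\beta^{-1/2}g^TH^{-1}U\,dy .
\]
The operator $T$ is Khmaladze's transform, and $TW_0$ is a standard Brownian motion on $[0,t_0]$ [see Khmaladze (1981), or Section 3 of Dette and Hetzler (2008)]. Linearity of $T$ gives the drift. Finally $x_\Delta'=-\beta^{-1}H^{-1}g\,(\Delta-g^Tx_\Delta)$. If the drift vanishes, then $x_\Delta$ is constant and $\Delta=g^Tx_\Delta$ on $[0,t_0]$. \hfill$\Box$

\bigskip
The Kolmogorov-Smirnov and Cram\'er-von-Mises functionals of $W_n$ are therefore asymptotically distribution free. This includes the case $\gamma=1/2$ of Theorem 2.1, and all moduli that behave like $\sqrt h\,\{\log(1/h)\}^p$ with $p<1/2$.

\section{The lower bound and the optimal local power}

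We now show that the condition $L=0$ is necessary, and that the constant in (3.3) is the best possible as $\vartheta\uparrow1$. For the alternative (2.2) and a compact interval $J$ define $D_J\ge0$ by
\[
D_J^2=\min_{x\in\mathbb R^d}\int_0^1\frac{{\rm dist}^2\big(\Delta(t)-g^T(t)x,\ \sigma(t)J\big)}{2\sigma^4(t)}\,dt. \tag{4.1}
\]
The minimum exists because the criterion is convex and coercive. Let $E_\mu$ denote expectation under (2.2) with normal errors and trend $\mu$. Let $\Phi$ be the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$.

\bigskip
\noindent{\bf Theorem 4.1.} {\it If $L<\infty$, then
\begin{align}
\sup_{(\varphi_n)}\ \liminf_{n\to\infty}\ \inf_{\mu\in\M_n(\omega)}E_\mu\varphi_n&=\Phi\big(D_{[-2L,2L]}-z_\alpha\big), \tag{4.2}\\
\sup_{(\varphi_n)}\ \liminf_{n\to\infty}\ E_0\varphi_n&=\Phi\big(D_{[0,L]}-z_\alpha\big), \tag{4.3}
\end{align}
where the suprema extend over all tests of asymptotic level $\alpha$. If $L=\infty$, both suprema equal $\alpha$. The values are unchanged if $\liminf$ is replaced by $\limsup$, or if the level is required for normal errors only.}

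\bigskip
Formula (4.2) is the power that can be guaranteed for all trends. Formula (4.3) is the power that remains at an alternative without any trend, once the level is protected against predictable trends.

\bigskip
\noindent{\bf Corollary 4.2.} {\it Consider the alternatives (2.2) with normal errors and tests of asymptotic level $\alpha$.
\begin{itemize}
\item[(i)] If $L=0$, the optimal power is the same as for a known trend. It exceeds $\alpha$ for every $\Delta$ outside the span of $g$.
\item[(ii)] If $0<L<\infty$ and $\|\Delta\|_\infty$ is sufficiently small, no test has asymptotic power above $\alpha$, even at $\mu=0$.
\item[(iii)] If $L=\infty$, the conclusion of (ii) holds for every $\Delta$.
\end{itemize}}

Part (i) is the case $J=\{0\}$. For (ii) note that $\sigma^2$ lies in the span of $g$, and that $0\le\Delta+\|\Delta/\sigma^2\|_\infty\sigma^2\le L\sigma$ for small $\Delta$.

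The proof of Theorem 4.1 rests on a construction which produces the same law of the data from a whole range of conditional variances. Let $c\ge0$, $\rho=1-n^{-3/4}$, and let $\sigma$ be as in (2.2). For a positive function $\tau^2$ let $Q_n^c(\tau^2)$ be the law of $(m_i+Z_i)_{i\le n}$, where the $Z_i\sim N(0,\tau^2(t_i))$ are independent and
\[
m_1=0,\qquad m_{i+1}=\rho m_i+cn^{-1/2}Z_i/\sigma(t_i). \tag{4.4}
\]

\medskip
\noindent{\bf Lemma 4.3.} {\it Let $0<L'<L\le\infty$ and $0\le c\le L'$. Let $v$ be Lipschitz continuous with $0<v<(c+L')\sigma$, and let $\sigma_n\to\sigma$ uniformly. There are trends in $\M_n(\omega)$ such that, with normal errors and variance function $\sigma_n^2$, the total variation distance between the law of the data and $Q_n^c(\sigma_n^2+n^{-1/2}v)$ tends to zero.}

\medskip
\noindent{\bf Proof.} \emph{Construction.} Put
\[
u_i=n^{-1/4}\sqrt{v(t_i)},\qquad\tau_i^2=\sigma_n^2(t_i)+u_i^2,\qquad p_i=u_i/\tau_i,\qquad q_i=\sigma_n(t_i)/\tau_i .
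\]
Starting from $\xi_1=\xi\sim N(0,1)$, define
\[
\eta_i=p_i\xi_i+q_i\eps_i,\qquad\xi_{i+1}=q_i\xi_i-p_i\eps_i. \tag{4.5}
\]
Each step is an orthogonal map, so $\eta_1,\dots,\eta_i,\xi_{i+1}$ are independent and standard normal for every $i$. Let $Z_i=\tau_i\eta_i=u_i\xi_i+\sigma_n(t_i)\eps_i$, and define $m_i$ by (4.4). The Gaussian trend
\[
\mu_i^0=m_i+u_i\xi_i
\]
is predictable, and $\mu_i^0+\sigma_n(t_i)\eps_i=m_i+Z_i$ has exactly the required law. It remains to enforce (2.1).

\medskip
\emph{Increments.} We claim that, uniformly in $i<j$ and with $r=j-i$,
\[
\Var(\mu_j^0-\mu_i^0)\le(L'^2+o(1))\,r/n. \tag{4.6}
\]
Since $\tau_i/\sigma(t_i)\to1$ uniformly, (4.4) gives $\Var m_i=O(n^{-1/4})$ and
\[
\Var(m_j-m_i)\le\frac{c^2+o(1)}n\cdot\frac{(1-\rho^{2r})+(1-\rho^r)^2}{1-\rho^2}\le(c^2+o(1))\frac rn .
\]
If $r>n^{2/3}$, then $u_i+u_j=o(\sqrt{r/n})$, and (4.6) follows.

Now let $r\le n^{2/3}$. The variables $(1-\rho)\sum_{l=i}^{j-1}m_l$ and $(u_j-u_i)\xi_j$ have standard deviations $O(rn^{-7/8})$ and $O(rn^{-5/4})$. Both are $o(\sqrt{r/n})$. Up to a term with standard deviation $o(\sqrt{r/n})$, the increment $\mu_j^0-\mu_i^0$ therefore equals
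\[
G=cn^{-1/2}\sum_{l=i}^{j-1}\eta_l+u_i(\xi_j-\xi_i).
\]
Inverting (4.5) yields $\xi_l=p_l\eta_l+q_l\xi_{l+1}$. With $\pi_i=1$ and $\pi_l=q_i\cdots q_{l-1}$ this gives
\[
\xi_i=\sum_{l=i}^{j-1}\pi_lp_l\eta_l+\pi_j\xi_j,\qquad1-\pi_j=\sum_{l=i}^{j-1}\frac{\pi_lp_l^2}{1+q_l}.
\]
Put $y=v(t_i)/\sigma(t_i)$ and $\Pi=\sum_{l=i}^{j-1}\pi_l\in[0,r]$. Uniformly for $i\le l<j$ we have $\sqrt n\,u_ip_l=y+o(1)$ and $q_l\to1$. Hence
\begin{align*}
n\Var G&=rc^2+2nu_i^2(1-\pi_j)-2c\sqrt n\,u_i\sum_{l=i}^{j-1}\pi_lp_l\\
&=c^2(r-\Pi)+(y-c)^2\,\Pi+o(r).
\end{align*}
Since $c\le L'$ and $|y-c|\le L'$, this proves (4.6).

\medskip
\emph{Modulus of continuity.} We show that $\mu^0$ satisfies (2.1) with probability tending to one. For $r>n^{4/5}$ this holds because $\max_i|\mu_i^0|=O_p(n^{-1/8}\sqrt{\log n})$, while $\omega(r/n)\ge\omega(n^{-1/5})\ge n^{-1/10}$ for large $n$.

For the remaining lags choose $L_1>L'$ and $\delta>0$ with $(1+2\delta)L_1<L$. Put $\Gamma_i=\sqrt n\,\mu_i^0/L_1$, so that $\Var(\Gamma_j-\Gamma_i)\le j-i$ for large $n$. Let $R\le n^{4/5}$ be a power of two. The pairs with $R\le j-i<2R$ are covered by at most $2n/R$ windows of length $3R$. Let $\Xi$ be the maximum of $|\Gamma_j-\Gamma_i|/\sqrt{j-i}$ over such pairs in one window. Comparison with Brownian motion by the Sudakov-Fernique inequality gives
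\[
E\,\Xi\le2R^{-1/2}E\sup_{[0,3R]}W<3 .
\]
The Borell-TIS inequality then gives $P(\Xi>3+z)\le e^{-z^2/2}$ [see Adler and Taylor (2007), Chapter 2, for both results]. We take $z=(1+\delta)\sqrt{2\log(n/R)}$. The exceptional probabilities, summed over all windows and all $R$, are at most $\sum_R2(n/R)^{-2\delta}\to0$. Outside the exceptional events and for large $n$,
\[
|\mu_j^0-\mu_i^0|\le(1+2\delta)L_1\,\ell(r/n)\le\omega(r/n)\qquad\text{for all }r\le n^{4/5}.
\]

Finally let $j^*$ be the first index $j$ for which $\mu^0$ violates (2.1) with some $i<j$, and $j^*=\infty$ if there is none. Put $\mu_j=\mu^0_{j\wedge(j^*-1)}$. This trend is predictable because $\{j^*\le j\}\in\F_{j-1}$. It satisfies (2.1) because $\omega$ is nondecreasing, and it equals $\mu^0$ with probability tending to one. \hfill$\Box$

\bigskip
\noindent{\bf Proof of Theorem 4.1.} \emph{No test does better.} This part uses only normal errors. The map from $(Z_i)$ to $(m_i+Z_i)$ is a bijection that does not depend on $\tau^2$. For continuous $f_0$ and $f_1$, testing $Q_n^c(\sigma^2+n^{-1/2}f_0)$ against $Q_n^c(\sigma^2+n^{-1/2}f_1)$ is thus a problem about independent normal variables. Under these two laws the log-likelihood ratio converges to $N(\mp D^2/2,D^2)$, where
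\[
D^2=\int_0^1\frac{(f_1-f_0)^2}{2\sigma^4}\,dt .
\]
By the Neyman-Pearson lemma, the upper limit of the power is at most $\Phi(D-z_\alpha)$.

Let $0<L<\infty$ and $x\in\mathbb R^d$. For (4.2) take $c=L'<L$ and Lipschitz functions with $0<v_0,v_1<2L'\sigma$. We apply Lemma 4.3 with $v_0$ to the null variance $\sigma^2+n^{-1/2}g^Tx$, and with $v_1$ to the alternative (2.2). This gives the bound with
\[
f_1-f_0=\Delta-g^Tx-(v_0-v_1).
\]
Every continuous $v$ with $|v|\le2L\sigma$ is a uniform limit of such differences $v_0-v_1$, as one sees by approximating $L\sigma\pm v/2$ and letting $L'\uparrow L$. Minimizing over $v$ and $x$ gives $D_{[-2L,2L]}$.

For (4.3) take $c=0$. The alternative with $\mu=0$ has the law $Q_n^0(\sigma^2+n^{-1/2}\Delta)$. We apply the lemma to the null variance only, with $0<v_0<L'\sigma$, and obtain $D_{[0,L]}$ in the same way.

If $L=\infty$, then $L'$ is arbitrary. We may take $g^Tx=-C\sigma^2$ with $C$ large and let $v_0$ approach $\Delta+C\sigma^2>0$. This gives the bound $\alpha$ at $\mu=0$, and hence for both criteria. If $L=0$, we use $\mu=0$ under both hypotheses.

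\medskip
\emph{The bounds are sharp.} The test $\varphi_n\equiv\alpha$ has power $\alpha$, so we may assume $L<\infty$ and $D=D_J>0$, where $J$ is the relevant interval. Let $x^*$ be a minimizer in (4.1), and let $v^*(t)$ be the point of $\sigma(t)J$ nearest to $\Delta(t)-g^T(t)x^*$. Put
\[
\phi=(\Delta-g^Tx^*-v^*)/(2\sigma^4).
\]
The first order condition in (4.1) and the definition of $\phi$ give
\[
\int\phi g=0,\qquad\int2\sigma^4\phi^2=D^2,\qquad\int\phi\Delta=D^2+\int\phi v^*. \tag{4.7}
\]
Here $\phi v^*=2L\sigma|\phi|$ if $J=[-2L,2L]$, and $\phi v^*=L\sigma\phi_+$ if $J=[0,L]$.

Let $\phi_i$, $i\in I_n$, be the least squares residuals of $\phi(t_i)$ on $g(t_i)$. Then $\sum\phi_ig(t_i)=0$ and $\max|\phi_i-\phi(t_i)|\to0$. Define
\[
N_n=n^{-1/2}\sum\phi_i\sigma_n^2(t_i)(\eps_i^2-1),\qquad\hat s_n^2=n^{-1}\sum\phi_i^2\hat\beta_i .
\]
By (3.2) and Lyapunov's theorem, $N_n/\hat s_n$ is asymptotically standard normal. Under the alternative with normal errors, $\hat s_n\to D$ in probability.

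For (4.2) we reject if $T_n>z_\alpha\hat s_n$, where
\[
T_n=n^{-1/2}\sum\phi_iV_i-L\vartheta^{-1/2}n^{-1}\sum|\phi_i|\hat\sigma_i .
\]
Under any null sequence, Theorem 3.1 gives $T_n\le N_n+o_p(1)$, so the test has asymptotic level $\alpha$. Under the alternative with any sequence of trends, Theorem 3.1 and (4.7) give
\[
T_n\ge N_n+D^2-2L(\vartheta^{-1/2}-1)\int\sigma|\phi|+o_p(1).
\]
Letting $\vartheta\uparrow1$ proves (4.2).

For (4.3) let $\tilde m_i$ be the mean of the $K^*$ observations preceding $Y_i$, and put $\tilde e_i=\mu_i-\tilde m_i$. Then
\[
\tilde V_i:=(Y_i-\tilde m_i)^2=\sigma_n^2(t_i)\eps_i^2+2\tilde e_i\sigma_n(t_i)\eps_i+\tilde e_i^2 .
\]
The middle terms are martingale differences, and they are negligible because $\max_iE\tilde e_i^2\to0$. The last term is nonnegative, and its expectation is $O(n^{-2/3})$ if $\mu=0$. We use the same critical value with
\[
T_n=n^{-1/2}\sum_{\phi_i>0}\phi_i\{V_i-L(\vartheta n)^{-1/2}\hat\sigma_i\}+n^{-1/2}\sum_{\phi_i<0}\phi_i\tilde V_i .
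\]
Again $T_n\le N_n+o_p(1)$ under any null sequence. The trend $\mu=0$ belongs to every class $\M_n(\omega)$, so for this trend (3.4) holds with $a_i=o(1)$. Under the alternative we obtain
\[
T_n=N_n+D^2-L(\vartheta^{-1/2}-1)\int\sigma\phi_++o_p(1),
\]
and (4.3) follows as $\vartheta\uparrow1$. \hfill$\Box$

\section{An example and further remarks}

Consider the hypothesis of homoscedasticity, $g\equiv1$. By (4.1), $D_J=0$ if and only if $\max\Delta-\min\Delta\le\sigma|J|$, where $|J|$ is the length of $J$. The threshold for detection is therefore $4L\sigma$ in (4.2) and $L\sigma$ in (4.3). For $\sigma=1$ and $\Delta(t)=ct$ with $c>0$, integration gives
\[
D^2_{[-2L,2L]}=\frac{(c-4L)_+^3}{24c},\qquad D^2_{[0,L]}=\frac{(c-L)_+^3}{24c},
\]
compared with $c^2/24$ for a known trend.

\bigskip
\noindent{\bf Remark 5.1.} Two features of the model are needed to pass the modulus $\sqrt h$. The first is predictability. If the errors are bounded and $\mu_i$ may depend on $\eps_i$, the trend $\mu_i=\{\sigma_n(t_i)-\sigma(t_i)\}\eps_i$ has modulus $C\sqrt h$ and turns the null model into the alternative. The second is that (2.1) holds path by path. By (4.6), the Gaussian trend $\mu^0$ has a modulus of order $\sqrt h$ in mean square, and it already hides small local alternatives.

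\bigskip
\noindent{\bf Remark 5.2.} The results are asymptotic. The bias is reduced by a factor of order $\sqrt{\log n}$ only, and the block lengths in Section 3 were chosen to keep the proofs short. We make no claim about the performance of (3.1) in moderate samples. The tests that approach (4.2) and (4.3) depend on $L$ and on the alternative, whereas the process $W_n$ depends on neither.

\section{Appendix: Proof of Theorem 3.1}

\emph{Step 1: the preliminary estimates.} The variable $e_B=\mu_{b+1}-\hat m_B$ is $\F_b$-measurable and satisfies
\[
|e_B|\le\omega(K/n)+\Big|K^{-1}\sum_{j=b-K+1}^b\sigma_n(t_j)\eps_j\Big| .
\]
The first term is $O(n^{-1/4}\sqrt{\log n})$ because $L<\infty$. By (E), $\max|\eps_j|\le n^{1/7}$ with probability tending to one, and truncation at this level changes the means by $O(1/n)$. We apply Bernstein's inequality to the truncated errors, noting that $n^{1/7}\sqrt{K\log n}=o(K)$. For a sufficiently large constant $C_0$ it follows that $\max_B|e_B|\le C_0n^{-1/4}\sqrt{\log n}$ with probability tending to one.

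For $q=2,4$ consider the average of $\sigma_n^q(t_j)\eps_j^q$ over $b-K^*<j\le b$. By Chebyshev's inequality it differs from its expectation by more than $1/\log n$ with probability $O(n^{-2/3}\log^2n)$. There are only $O(n^{1/2}\log^4n)$ blocks. On the same window,
\[
|Y_j-\hat m_B-\sigma_n(t_j)\eps_j|\le\omega(K^*/n)+|e_B| .
\]
Minkowski's inequality and the continuity of $\sigma$ and $m_4$ now give (3.2). Consequently there is a sequence $\delta_n\to0$ such that the events
\[
\Omega_B=\big\{|e_B|\le C_0n^{-1/4}\sqrt{\log n},\ \ |\hat\sigma_B-\sigma(t_b)|\le\delta_n\big\}\in\F_b
\]
hold simultaneously with probability tending to one.

\medskip
\emph{Step 2: moments of the products.} Fix a block, omit the index $B$, and write $E_b$ for expectation given $\F_b$. We work on $\Omega_B$, where all the following bounds are nonrandom and uniform in $B$. Put $s=k\lambda$ and $w=\omega(N/n)$. Since $N\sim k$ and $\log(n/N)\sim\frac12\log n$,
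\[
w=(L+o(1))\sqrt{\frac{k\log n}n},\qquad s=(1+o(1))\frac{\sqrt{\vartheta k\log n}}{\sigma(t_b)} .
\]
In particular $s$ is of exact order $n^{1/4}\log^{-3/2}n$, and
\[
se=O(\log^{-1}n),\qquad sw=O(\log^{-3}n),\qquad\sqrt n\,\frac ws=L\vartheta^{-1/2}\sigma(t_b)+o(1). \tag{6.1}
\]

For $j\in B$ we have $X_j=e_j+\sigma_n(t_j)\eps_j$, where $e_j=\mu_j-\hat m_B$ is predictable and $|e_j-e|\le w$. For $1\le p\le2$ and all real $x$,
\[
\big|(1+\psi(x))^p-1-px-\tfrac12p(p-1)x^2\big|\le C|x|^3 .
\]
Taking conditional expectations and then logarithms, we find
\[
\log E\big[\{1\pm\psi(\lambda X_j)\}^p\mid\F_{j-1}\big]=\pm p\lambda e+\tfrac12p(p-1)\lambda^2\sigma_n^2(t_j)+O(\lambda w+\lambda^2e^2+\lambda^3).
\]
The main terms and the bound on the remainder are $\F_b$-measurable, so this estimate can be iterated over the $k$ factors. By (6.1) the remainders sum to $O(\log^{-3}n)$. Hence
\[
E_b(M^\pm)^p=\exp\big\{\pm pse+\tfrac12p(p-1)(\vartheta+o(1))\log n+O(\log^{-3}n)\big\}. \tag{6.2}
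\]
Since $\vartheta<1$, we can fix $p\in(1,2]$ with $p\vartheta/2<(1+\vartheta)/4$. By (6.2), the quantity
\[
E_b(M^\pm-A)_+\le A^{1-p}E_b(M^\pm)^p
\]
is then bounded by a negative power of $n$. Combining this with (6.2) for $p=1$ gives
\[
E_b(M^\pm\wedge A)=1\pm se+\tfrac12s^2e^2+O(\log^{-3}n).
\]
Using also $|\hat e|\le A/(2s)$, we conclude that for large $n$
\[
E_b\hat e=e+O(n^{-1/4}\log^{-3/2}n),\qquad E_b|\hat e|\le\frac{1+o(1)}s,\qquad E_b\hat e^2\le\frac A{s^2}. \tag{6.3}
\]

\medskip
\emph{Step 3: the correction term.} Write $\bar X=e+\bar\delta+\zeta$, where $|\bar\delta|\le w$ and $\zeta$ is the mean of the last $k'$ variables $\sigma_n(t_j)\eps_j$ in the block. The variable $\zeta$ is centered and independent of $\F_{b+k}$, and $\hat e$ is $\F_{b+k}$-measurable. Therefore $E_b[\hat e\bar X]=eE_b\hat e+E_b[\hat e\bar\delta]$. From (6.1) and (6.3) we obtain
\[
\sqrt n\,\big|E_b[\hat e\bar X]-e^2\big|\le\sqrt n\,wE_b|\hat e|+O(\log^{-1}n)\le L\vartheta^{-1/2}\sigma(t_b)+o(1) \tag{6.4}
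\]
and
\[
E_b(\hat e\bar X)^2\le\frac{3A}{s^2}\Big(e^2+w^2+\frac C{k'}\Big)\le An^{-1+o(1)}. \tag{6.5}
\]

\medskip
\emph{Step 4: summation.} For $i\in B$ put $a_i=\sqrt n\,(e_B^2-E_b[\hat e_B\bar X_B])$ on $\Omega_B$, and $a_i=0$ otherwise. Then (3.3) follows from (6.4) and the continuity of $\sigma$. On $\Omega_B$ we have
\[
V_i-\sigma_n^2(t_i)\eps_i^2-n^{-1/2}a_i=2e_i\sigma_n(t_i)\eps_i+(e_i^2-e_B^2)-\chi_B,\qquad\chi_B=\hat e_B\bar X_B-E_b[\hat e_B\bar X_B].
\]
By Step 1 and the assumption $\max|\phi_i|=O_p(1)$, it suffices to prove (3.4) for weights that are bounded by a constant and vanish outside $\Omega_B$. We treat the three terms in turn.

The first term contributes a martingale with variance $O(n^{-1/2}\log n)$, which is uniformly negligible by Doob's inequality. The second term is bounded in absolute value by $2|e_B|w+w^2=O(n^{-1/2}/\log n)$, so its contribution is $O(1/\log n)$. For the third term, the sums over complete blocks form a martingale. By (6.5) its variance is at most a constant times
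\[
\frac{N^2}n\sum_BE[\chi_B^21_{\Omega_B}]\le An^{-1/2+o(1)}\to0 .
\]
The same expression bounds the expected square of the largest contribution from a partial block. A second application of Doob's inequality proves (3.4). \hfill$\Box$

\section*{References}
\begingroup\parindent0pt\parskip\medskipamount

R.J. Adler and J.E. Taylor (2007). Random Fields and Geometry. Springer, N.Y.

P.M. Aronow and P. Lopatto (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

R.Y. Chen and P.A. Mykland (2017). Model-free approaches to discern non-stationary microstructure noise and time-varying liquidity in high-frequency data. J. Econometrics 200, 79-103.

H. Dette and B. Hetzler (2008). A martingale-transform goodness-of-fit test for the form of the conditional variance. arXiv:0809.4914.

H. Dette and B. Hetzler (2009). A simple test for the parametric form of the variance function in nonparametric regression. Ann. Inst. Statist. Math. 61, 861-886.

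H. Dette and A. Munk (1998). Testing heteroscedasticity in nonparametric regression. J. Roy. Statist. Soc. B 60, 693-708.

H. Dette, N. Neumeyer and I. Van Keilegom (2007). A new test for the parametric form of the variance function in nonparametric regression. J. Roy. Statist. Soc. B 69, 903-917.

Y. Feng and X. Song (2026). Robust tests for heteroskedasticity in nonparametric regression under covariate-dependent higher-order moments. arXiv:2611.15625.

T. Gasser, L. Sroka and C. Jennen-Steinmetz (1986). Residual variance and residual pattern in nonlinear regression. Biometrika 73, 625-633.

P. Hall, J.W. Kay and D.M. Titterington (1990). Asymptotically optimal difference-based estimation of variance in nonparametric regression. Biometrika 77, 521-528.

P.R. Hansen and A. Lunde (2006). Realized variance and market microstructure noise. J. Bus. Econom. Statist. 24, 127-161.

I. Kalnina and O. Linton (2008). Estimating quadratic variation consistently in the presence of endogenous and diurnal measurement error. J. Econometrics 147, 47-59.

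E.V. Khmaladze (1981). A martingale approach in the theory of goodness-of-fit tests. Theory Probab. Appl. 26, 240-257.

Y.-H. Kim (2010). Feedback capacity of stationary Gaussian channels. IEEE Trans. Inform. Theory 56, 57-85.

S. Kotekal and S. Kundu (2025). Optimal heteroskedasticity testing in nonparametric regression. Ann. Statist. 53. arXiv:2310.12424.

O. Lepski, A. Nemirovski and V. Spokoiny (1999). On estimation of the $L_r$ norm of a regression function. Probab. Theory Related Fields 113, 221-253.

J.P.M. Schalkwijk and T. Kailath (1966). A coding scheme for additive noise channels with feedback I. IEEE Trans. Inform. Theory 12, 172-182.

L. Wang, L.D. Brown, T.T. Cai and M. Levine (2008). Effect of mean on variance function estimation in nonparametric regression. Ann. Statist. 36, 646-664.

M.W. Watson (1986). Univariate detrending methods with stochastic trends. J. Monetary Econ. 18, 49-75.

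I. Waudby-Smith and A. Ramdas (2024). Estimating means of bounded random variables by betting. J. Roy. Statist. Soc. B 86, 1-27.

\endgroup
\end{document}
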